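\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ito}{\mathbf{n}}
\newcommand{\Polya}{P\'{o}lya}
\newcommand{\PG}{\text{PG}}
\newcommand{\JJ}{J^*}
\newcommand{\eqindist}{\stackrel{\mathcal{D}}{=}}

\title{Rejected \Polya-Gamma proposals: Kingman's coalescent and the Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Accept/reject samplers for the \Polya-Gamma distribution discard some of their
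inverse Gaussian proposals.  We show that the discarded draws are exact
\Polya-Gamma variates of a larger, random shape, and that half the excess shape
is the number of lineages in Kingman's coalescent at a time reciprocal to the
draw.  We use this correspondence to read an exact Wright--Fisher transition off
a single Brownian bridge, to extend Kolmogorov's law from the highest peak of the
reflected bridge to every peak, and to classify the exact rescalings of the
lineage count.
\end{abstract}

\tableofcontents

\section{Introduction}

The data augmentation scheme of \cite{psw} consumes \Polya-Gamma random variates,
which are rescaled and exponentially tilted versions of a law $\JJ(a)$.  The
density $f(x|a)$ of that law is an alternating series with first term
\[
\ell(x|a) = 2^a \frac{a}{\sqrt{2\pi x^3}} \exp\Big(-\frac{a^2}{2x}\Big).
\]
Extending the approach of \cite{devroye}, \cite{wps} take $\ell$ as the left-hand
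proposal of an accept/reject sampler.  They find numerically that $f \leq \ell$
on the whole half-line for $1 \leq a \leq 4$, and they point out that rejections
become more frequent as $a$ grows.  Since $\ell$ has mass $2^a$, the remainder
$\ell - f$ soon accounts for nearly all of it.  What is this remainder?  In other
words, what does the sampler throw away?

It throws away $\JJ(a+2), \JJ(a+4), \ldots$ variates.  The chance that a proposal
$x$ belongs to the shape $a+2m$ is exactly the chance that Kingman's coalescent,
with mutation parameter $\theta = a+1$, has $m$ lineages at time $4/x$
(Theorem \ref{thm:reject}).  The law $\JJ(1)$ is that of a Brownian exit time, so
this answer ties the coalescent to Brownian motion, and we draw three conclusions
that appear to be new.
\begin{enumerate}
\item Embed a simple random walk of mesh $\sqrt{t}/2$ in a Brownian bridge.  Its
  number of down steps is distributed as the number of lineages at time $t$, and
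  the local times of its steps give an exact draw from the Wright--Fisher
  transition function (Theorem \ref{thm:bridge}).
\item The $m$th largest peak prominence $H_m$ of the reflected Brownian bridge
  satisfies $H_m^2 \eqindist \sum_{k \geq m} E_k/(2k^2)$ for independent standard
  exponentials $E_k$.  The case $m=1$ is Kolmogorov's distribution
  (Theorem \ref{thm:peaks}).
\item When $\theta = 1$, the number of lineages at time $t$ can be converted into
  the number at time $ct$, by a random rule that does not know $t$, if and only
  if $c$ is a perfect square.  We find all such conversions between mutation
  parameters $\theta', \theta \geq 1$ (Theorem \ref{thm:rescale}).
\end{enumerate}

\section{The \Polya-Gamma distribution and the ancestral process}
\label{sec:prelim}

\begin{definition}
  For $h > 0$, $\JJ(h)$ is the law with Laplace transform
  $\cosh^{-h}\sqrt{2\lambda}$, and $f(x|h)$ is its density.  For $z \geq 0$,
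  $\JJ(h,z)$ has density
  \[
  f(x|h,z) = \cosh^h(z) \, e^{-xz^2/2} f(x|h),
  \]
  and the \Polya-Gamma law is $\PG(h,z) = \JJ(h,z/2)/4$.
\end{definition}

\begin{definition}
  For $\theta \geq 0$, the ancestral process $(A^\theta_t)_{t>0}$ is the pure
  death process that starts from infinity and moves from $k$ to $k-1$ at rate
  $k(k+\theta-1)/2$.  We write $q^\theta_m(t) = \bbP(A^\theta_t = m)$.
\end{definition}

The process $A^\theta$ counts the lineages of the coalescent of \cite{kingman}
when each lineage is removed by mutation at rate $\theta/2$.  Adding up holding
times gives, for $\theta > 0$ and $m \geq 1$,
\begin{equation}
\label{eqn:holding}
\bbP(A^\theta_t \geq m) = \bbP\Big( \sum_{k \geq m} \frac{2E_k}{k(k+\theta-1)} > t \Big).
\end{equation}
Throughout, the $E_k$ are independent standard exponentials, $\lambda > 0$, and
\[
a = \theta - 1, \quad s = \sqrt{2\lambda}, \quad
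p_x(a) = \frac{e^{-a^2/(2x)}}{\sqrt{2\pi x}}, \quad
b_m(a) = \frac{\Gamma(a+2m)}{m! \, \Gamma(a+m+1)}.
\]
Thus $b_m(a) = \frac{1}{h}\binom{h}{m}$ when $h = a+2m > 0$.

\begin{fact}
\label{fact:known}
We take the following from the literature.
\begin{enumerate}
\item \label{item:density} \citep{bpy} For $h > 0$,
  \[
  f(x|h) = \frac{2^h}{\Gamma(h)} \sum_{n=0}^\infty (-1)^n \frac{\Gamma(n+h)}{n!}
  \frac{2n+h}{\sqrt{2\pi x^3}} \exp\Big(-\frac{(2n+h)^2}{2x}\Big).
  \]
\item \label{item:tavare} \citep{griffiths,tavare} For $m + \theta > 0$,
  \[
  q^\theta_m(t) = \sum_{j \geq m} c_{mj} \, e^{-j(j+a)t/2}, \quad
  c_{mj} = (-1)^{j-m} \frac{(2j+a) \, \Gamma(m+j+a)}{m! \, (j-m)! \, \Gamma(m+a+1)},
  \]
  where $c_{00}$ is read as $1$.
\item \label{item:wf} \citep{ethier,gs} Let $\theta_1, \theta_2 \geq 0$ have sum
  $\theta$.  The Wright--Fisher diffusion with generator
  \[
  \tfrac{1}{2} y(1-y) \, \partial_y^2 + \tfrac{1}{2}\big[\theta_1(1-y) - \theta_2 y\big] \partial_y,
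  \]
  started at $y_0$, may be drawn at time $t$ by taking $m \sim q^\theta(t)$, then
  $k \sim \mathrm{Bin}(m,y_0)$, and then a
  $\mathrm{Beta}(\theta_1+k, \theta_2+m-k)$ variate.  A beta law whose first or
  second parameter vanishes is the point mass at $0$ or $1$, respectively.
\end{enumerate}
\end{fact}

The first two series are handled by the same device in practice.  \cite{wps} and
\cite{js} both wait for the terms to start decreasing and then apply the
alternating series method.  In fact the two series are the same.

\begin{proposition}
\label{prop:identity}
Let $\theta \geq 0$ and $m \in \bbN_0$, and suppose $h = a+2m > 0$.  For all $x>0$,
\begin{equation}
\label{eqn:identity}
\frac{p_x(a)}{x} \, q^\theta_m(4/x) = b_m(a) \, 2^{-h} f(x|h).
\end{equation}
Moreover,
\begin{equation}
\label{eqn:transform}
\int_0^\infty e^{-\lambda x} p_x(a) \, q^\theta_m(4/x) \, dx
= \binom{h}{m} (2\cosh s)^{-h} \, \frac{\tanh s}{s},
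\end{equation}
and (\ref{eqn:transform}) also holds when $a = m = 0$.
\end{proposition}

\begin{proof}
Put $j = m+n$ and $t = 4/x$ in Fact \ref{fact:known}.\ref{item:tavare}.  Then
$2j+a = 2n+h$, $m+j+a = n+h$, and $j(j+a)t/2 = [(2n+h)^2 - a^2]/(2x)$.  Comparison
with Fact \ref{fact:known}.\ref{item:density} gives (\ref{eqn:identity}).
Multiply by $xe^{-\lambda x}$ and integrate, using
\[
\int_0^\infty x e^{-\lambda x} f(x|h) \, dx = -\frac{d}{d\lambda} \cosh^{-h} s
= h \cosh^{-h}(s) \, \frac{\tanh s}{s},
\]
to get (\ref{eqn:transform}).  The case $a=m=0$ follows by subtraction, since
$\int_0^\infty e^{-\lambda x} p_x(0) dx = 1/s$ and
$\sum_{m \geq 0} \binom{2m}{m} (2\cosh s)^{-2m} = \coth s$.
\end{proof}

\begin{remark}
Proposition \ref{prop:identity} is only a comparison of known formulas, and it
has close relatives.  The closest is in \citet[\S5]{gs}, who evaluate $A^\theta$
at an independent inverse Gaussian time and relate the resulting law to simple
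random walk.  After a change of variables, their equation (5.1) is
(\ref{eqn:transform}).  The same series gives the density of the \Polya{} mixing
law of \cite{bks}.  \cite{chen} meets the series for $a=1$, $m=0$ in a Brownian
approximation problem and recognizes Kingman's absorption time.  Our concern is
with what (\ref{eqn:identity}) says about the whole law of $A^\theta_t$ at a
fixed time.
\end{remark}

\begin{lemma}
\label{lemma:complete}
Let $\theta \geq 1$ and let $\phi, \tilde\phi$ be nonnegative sequences.  If
$\sum_n \phi_n q^\theta_n(t) = \sum_n \tilde\phi_n q^\theta_n(t) \leq 1$ for
almost every $t > 0$, then $\phi = \tilde\phi$.
\end{lemma}

\begin{proof}
By (\ref{eqn:transform}) and Tonelli's theorem, the power series
$\sum_n \phi_n \binom{a+2n}{n} y^n$ and $\sum_n \tilde\phi_n \binom{a+2n}{n} y^n$
are finite and equal at every $y = (2\cosh s)^{-2} \in (0,1/4)$.
\end{proof}

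\section{The Rejected $\JJ(a,z)$ Proposals}
\label{sec:reject}

Fix $a > 0$ and $z \geq 0$.  Tilting and normalizing $\ell$ gives the proposal
density
\[
g(x|a,z) = \frac{a}{x} \, p_x(a) \, e^{az - xz^2/2}.
\]
It is inverse Gaussian for $z>0$, and for $z=0$ it is the density of the first
passage time of Brownian motion to the level $a$.  We use it on all of
$(0,\infty)$.  If it is truncated, as in \cite{wps}, then the conditional laws of
$X$ below are truncated to the same interval.  Consider the following procedure,
which labels every proposal.
\begin{enumerate}
\item Draw $X \sim g(x|a,z)$ and, independently, $U \sim \mathcal{U}(0,1)$.
\item Let $M$ be the least $m$ with $U \leq q^{a+1}_0(4/X) + \cdots + q^{a+1}_m(4/X)$.
\end{enumerate}
Given $X$, the label $M$ is distributed as $A^{a+1}_{4/X}$.

\begin{theorem}
\label{thm:reject}
For every $a>0$ and $z \geq 0$:
\begin{enumerate}
\item $M = 0$ exactly when $U \leq f(X|a)/\ell(X|a)$, that is, when the proposal
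  is accepted.
\item Given $M = m$, the proposal is an exact $\JJ(a+2m,z)$ variate, and
  \[
  \bbP(M = m) = a \, b_m(a) \, e^{az} (2\cosh z)^{-(a+2m)}.
  \]
\item The labeling is unique in law: if $X' \sim g(x|a,z)$ and $S>0$ satisfy
  $(X'|S) \sim \JJ(S,z)$, then $(X',S) \eqindist (X, a+2M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $a \, b_0(a) = 1$, the case $m=0$ of (\ref{eqn:identity}) reads
$q^{a+1}_0(4/x) = f(x|a)/\ell(x|a)$.  This is item (1).  Multiplying
(\ref{eqn:identity}) by $a e^{az - xz^2/2}$ gives
\[
g(x|a,z) \, q^{a+1}_m(4/x) = a \, b_m(a) \, e^{az} (2\cosh z)^{-(a+2m)} f(x|a+2m,z).
\]
The left side is the joint density of $(X,M)$, which proves (2).  For (3), we have
$\bbE e^{-\lambda X'} = \bbE e^{-wS}$ with
$w = \log\cosh\sqrt{2\lambda+z^2} - \log\cosh z$.  As $w$ ranges over
$(0,\infty)$, the law of $X'$ determines that of $S$, and hence the joint law.
\end{proof}

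Item (1) and (\ref{eqn:holding}) explain the left-hand curves in Figure 1 of
\cite{wps}.

\begin{corollary}
For every $a > 0$,
\[
\frac{f(x|a)}{\ell(x|a)} = \bbP\Big( \sum_{k \geq 1} \frac{E_k}{2k(k+a)} \leq \frac{1}{x} \Big).
\]
In particular, this ratio decreases from $1$ to $0$ on $(0,\infty)$.
\end{corollary}

First passage times add as the level increases.  Through Theorem
\ref{thm:reject}, this expresses the ancestral law for every real $\theta > 1$ in
terms of the one for $\theta = 1$.

\begin{corollary}
\label{cor:branching}
Let $(\Delta_i)$ be the points of a Poisson process with intensity $a\nu$, where
$a > 0$ and $\nu(dx) = (2\pi x^3)^{-1/2} dx$ on $(0,\infty)$.  Given these points,
draw independent $M_i \sim q^1(4/\Delta_i)$.  Then the conditional law of
$\sum_i M_i$ given $\sum_i \Delta_i = 4/t$ is $q^{a+1}(t)$.
\end{corollary}

\begin{proof}
It is enough to show that $(\sum \Delta_i, \sum M_i) \eqindist (X,M)$ with $z=0$.
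The Catalan generating function $C$ has the standard expansions
$C(y)^a = \sum_{m \geq 0} a \, b_m(a) y^m$ and
$\log C(y) = \sum_{m \geq 1} b_m(0) y^m$.  With $y = (2\cosh s)^{-2}$ and
$0 < v \leq 1$, Theorem \ref{thm:reject} gives
$\bbE[e^{-\lambda X} v^M] = y^{a/2} C(vy)^a$.  At $v=1$ this is the first passage
transform $e^{-as}$.  Hence
\[
-\frac{1}{a} \log \bbE[e^{-\lambda X} v^M]
= s + \sum_{m \geq 1} b_m(0) y^m (1-v^m)
= \int \Big( 1 - e^{-\lambda x} \sum_{m \geq 0} q^1_m(4/x) v^m \Big) \nu(dx),
\]
where we used $s = \int (1-e^{-\lambda x}) \nu(dx)$ and (\ref{eqn:identity}) with
$\theta = 1$.  This is the exponential formula for the marked Poisson process.
\end{proof}

\section{A Brownian Construction for $\theta \in \bbN_0$}
\label{sec:bridge}

A $\JJ(h)$ variate with $h \in \bbN$ is the time Brownian motion needs to make $h$
steps on the integer lattice.  Thus (\ref{eqn:identity}) suggests that lineages
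can be counted as steps.  \cite{bb} construct the whole coalescent without
mutation from a Brownian excursion, by a random time change built from its local
times.  The construction here concerns a single time, but it involves no time
change and it allows mutation.

\subsection{Preliminaries}

Let $W$ be Brownian motion from $0$, let $L^k$ be its local time (occupation
density) at $k$, and let $\tau$ be its exit time from $(-1,1)$.  Let $\Ito$ be the
It\^o measure of the excursions of $|W|$.  An excursion has lifetime $\zeta$ and
first reaches height $1$ at time $\sigma \leq \infty$.  Finally, $\bbE^x$ denotes
expectation for the Brownian bridge of length $x$ from $0$ to $a$.

\begin{fact}
\label{fact:brownian}
The first two items are standard excursion theory \citep[Ch.~VI and XII]{ry}.
For the third, and for the strong Markov property of bridges, see \cite{fpy}.
\begin{enumerate}
\item \label{item:ito} $\Ito(1 - e^{-\lambda\zeta}\one\{\sigma = \infty\}) = s\coth s$
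  and $\Ito(e^{-\lambda\sigma}) = s/\sinh s$.  After $\sigma$, the excursion
  continues as a Brownian motion killed at $0$.
\item \label{item:exit} For measurable $G \geq 0$,
  \begin{align*}
  \bbE\big[e^{-\lambda\tau} G(L^0_\tau)\big] & = \frac{s}{\sinh s} \int_0^\infty G(l) \, e^{-ls\coth s} dl, \\
  \bbE \int_0^\tau e^{-\lambda u} G(L^0_u) \, dL^0_u & = \int_0^\infty G(l) \, e^{-ls\coth s} dl.
  \end{align*}
\item \label{item:palm} For a nonnegative predictable process $F$,
  \[
  \bbE \int_0^\infty F_u \, dL^a_u = \int_0^\infty p_x(a) \, \bbE^x[F_x] \, dx.
  \]
\end{enumerate}
\end{fact}

\subsection{The embedded walk}

Fix $\theta \in \bbN_0$ and $t>0$, and set $\varepsilon = \sqrt{t}/2$.  Let $B$ be
a Brownian bridge on $[0,1]$ from $0$ to $(\theta-1)\varepsilon$.  The bridge
makes a \emph{step}, up or down, each time it reaches a point of
$\varepsilon\bbZ$ other than the last one it visited.  If there are $D$ down
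steps, then there are $D+\theta-1$ up steps.  Let $\Lambda_u$ be the sum of the
local times of $B$ at the points of $\varepsilon\bbZ$ up to time $u$.  Give a step
made at time $u$ the \emph{mark} $\Lambda_u/\Lambda_1$.  Write
$V_1 < \cdots < V_{D+\theta-1}$ for the marks of the up steps, and put $V_0 = 0$
and $V_{D+\theta} = 1$.

\begin{theorem}
\label{thm:bridge}
For every $\theta \in \bbN_0$ and $t > 0$:
\begin{enumerate}
\item $D \eqindist A^\theta_t$.
\item Given $D = m$, the marks of the down steps and of the up steps are the order
  statistics of two independent uniform samples, of sizes $m$ and $m+\theta-1$.
\item Let $\theta_1, \theta_2 \in \bbN_0$ have sum $\theta$, let $y_0 \in [0,1]$,
  and let $K$ be the number of down steps with mark at most $y_0$.  Then
  $V_{\theta_1+K}$ has the law at time $t$ of the Wright--Fisher diffusion with
  parameters $\theta_1, \theta_2$ started at $y_0$.
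\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may use the lattice $\bbZ$ and a bridge from $0$ to $a$ of length
$x = \varepsilon^{-2} = 4/t$.  This leaves the marks unchanged.  The bridge visits
$a$ at times accumulating at $x$, so $x$ itself is not the time of a step.  If
there are $h$ steps, they cut the total lattice local time into $h+1$ pieces.  Let
$\xi$ be the vector of these pieces divided by their sum.

Fix a sequence $\eta$ of $m$ down steps and $m+a$ up steps, so that $h = a+2m$,
and fix a measurable $G$ on the simplex with values in $[0,1]$.  For $W$, the
successive steps are independent and identically distributed.  By symmetry, the
direction of each is a fair coin, independent of its duration and local time.
Apply Fact \ref{fact:brownian}.\ref{item:palm}, then the first formula of Fact
\ref{fact:brownian}.\ref{item:exit} to each of the $h$ completed steps, and the
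second formula to the remaining piece.  This gives
\begin{align*}
\int_0^\infty e^{-\lambda x} p_x(a) \, & \bbE^x\big[\one\{\text{steps} = \eta\} \, G(\xi)\big] dx \\
& = \Big(\frac{s}{2\sinh s}\Big)^h \int_{(0,\infty)^{h+1}}
    G\Big(\frac{l}{\sum_i l_i}\Big) \exp\Big(-s\coth(s) \sum_i l_i\Big) dl \\
& = (2\cosh s)^{-h} \, \frac{\tanh s}{s} \; \bar G,
\end{align*}
where $\bar G$ is the mean of $G$ under the uniform law on the simplex.  By
(\ref{eqn:transform}) and the uniqueness of Laplace transforms,
\begin{equation}
\label{eqn:joint}
\bbE^x\big[\one\{\text{steps} = \eta\} \, G(\xi)\big]
= q^\theta_m(4/x) \binom{h}{m}^{-1} \bar G
\end{equation}
for almost every $x$.

To obtain every $x$, we show that $\varphi_F(x) = p_x(a) \bbE^x[F]$ is continuous
whenever $F$ is a $[0,1]$-valued function of the step sequence and $\xi$.  The
event that there is no step contributes a constant multiple of the transition
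density of $W$ killed at $\pm 1$, which is continuous in $x$.  For the rest, note
that $(\tau, L^0_\tau)$ has a joint density $\kappa$.  Indeed, the conditional
transform of $\tau$ given $L^0_\tau = l$ is
$(s/\sinh s) \, e^{-l(s\coth s - 1)}$, a product of two Laplace transforms of
which the first belongs to an absolutely continuous law.  By the strong Markov
property at $\tau$, the event $\{\tau < x\}$ contributes
\[
\int_0^\infty \int_0^x \kappa(u,l) \, \Phi(x-u,l) \, du \, dl
\]
for some measurable $\Phi \geq 0$.  A convolution of nonnegative functions is an
increasing limit of convolutions of bounded integrable functions, so it is lower
semicontinuous.  By Fatou's lemma the integral over $l$ is lower semicontinuous as
well.  Thus $\varphi_F$ and $\varphi_{1-F}$ are both lower semicontinuous.  Their
sum $p_x(a)$ is continuous, so each of them is continuous, and (\ref{eqn:joint})
holds for all $x>0$.

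Summing (\ref{eqn:joint}) over the $\binom{h}{m}$ sequences $\eta$ proves (1).
Equation (\ref{eqn:joint}) also shows that, given $D=m$, the marks are $h$ uniform
order statistics and that the down steps form an independent, uniformly chosen
subset of size $m$.  This is (2).  Finally, given $D=m$, the count $K$ is
$\mathrm{Bin}(m,y_0)$ and is independent of the up marks, while
$V_{\theta_1+k} \sim \mathrm{Beta}(\theta_1+k, \theta_2+m-k)$.  Now (3) follows
from Fact \ref{fact:known}.\ref{item:wf}.
\end{proof}

\begin{remark}
As a check, take $\theta_1 = 1$ and $\theta_2 = 0$.  Then
$\bbE[1 - V_{1+K}] = (1-y_0) \, \bbE[D/(D+1)]$.  A uniform walk with $D$ steps in
each direction reaches $+1$ with probability $D/(D+1)$.  So the last expectation
is $\bbP(\max B \geq \varepsilon) = e^{-2\varepsilon^2} = e^{-t/2}$, as the
generator requires.
\end{remark}

\subsection{Recapitulation}

The down steps of the bridge play the part of the ancestors and the up steps
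divide the present population into families.  When $\theta = 0$, the $D$ gaps
between $V_0, \ldots, V_D$ are uniform on the simplex.  By the description of the
block sizes in \cite{kingman}, their ranked values are therefore distributed as
the block frequencies of the coalescent at time $t$.  The bridge has to end on the
lattice, which is why $\theta$ must be an integer here.

\section{The Peaks of the Reflected Bridge}
\label{sec:peaks}

When $\theta = 1$ there is a second count with the same law, and it needs no
lattice.

\begin{definition}
Let $w \geq 0$ be a continuous path that vanishes at both ends of its time
interval.  Let $N_\varepsilon(w)$ be the largest $m$ for which there are times
$u_0 < v_1 < u_1 < \cdots < v_m < u_m$ with
\[
w(v_i) - \max\{w(u_{i-1}), w(u_i)\} \geq \varepsilon, \quad i = 1, \ldots, m.
\]
The $m$th \emph{prominence} of $w$ is
$H_m(w) = \sup\{\varepsilon : N_\varepsilon(w) \geq m\}$.
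\end{definition}

Thus $H_1 = \max w$, and $H_1 \geq H_2 \geq \cdots$ are the bar lengths in the
persistence barcode of the superlevel sets of $w$.  The rise and fall times used
below come from \cite{np}, and \cite{perez} studies such bar counts for
unconditioned processes.  Prominences differ from the ranked excursion heights of
\cite{py}, because one excursion contains many peaks.  The case $m=1$ of the next
theorem is the form of Kolmogorov's distribution found by \cite{watson}.

\begin{theorem}
\label{thm:peaks}
Let $B$ be a standard Brownian bridge.  For every $\varepsilon > 0$,
$N_\varepsilon(|B|) \eqindist A^1_{4\varepsilon^2}$.  Consequently, for every
$m \geq 1$,
\[
H_m(|B|)^2 \eqindist \sum_{k=m}^\infty \frac{E_k}{2k^2}.
\]
\end{theorem}

\begin{proof}
We first take $\varepsilon = 1$ and let the length of the bridge vary.  For a path
$w$, put $\sigma_0 = 0$.  Let $\sigma_{2j-1}$ be the first time after
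$\sigma_{2j-2}$ at which $w$ is one unit above its minimum since $\sigma_{2j-2}$.
Let $\sigma_{2j}$ be the first time after $\sigma_{2j-1}$ at which $w$ is one unit
below its maximum since $\sigma_{2j-1}$.  Say that the $j$th \emph{cycle} is
completed at $\sigma_{2j}$.

The number of completed cycles is $N = N_1(w)$.  Indeed, for any times as in the
definition, induction gives $\sigma_{2j-1} \leq v_j$ and $\sigma_{2j} \leq u_j$.
Conversely, the locations of the successive minima and maxima, followed by the
last completion time, are times as in the definition.

Now suppose that $w$ is at its minimum since some $\sigma_{2j}$.  Every rise made
since $\sigma_{2j}$ has then been followed by its fall, and the scheme starts
afresh.  Hence the number of cycles after $\sigma_{2j}$ is the sum of the values
of $N$ over the excursions of $w$ above that running minimum.  With $j=0$, this
says that $N$ is additive over excursions from zero.

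For $0 < v < 1$ let
\[
\psi = \Ito\big(1 - e^{-\lambda\zeta} v^N\big) \in (0, s\coth s].
\]
We compute $\psi$ by following an excursion.  If it stays below $1$, then $N=0$.
Otherwise it has three stages.
\begin{enumerate}
\item It climbs to $1$ at time $\sigma_1 = \sigma$.  By Fact
  \ref{fact:brownian}.\ref{item:ito} this has weight $s/\sinh s$.
\item It runs until $\sigma_2$.  By L\'evy's theorem, the distance below the
  maximum is a reflected Brownian motion whose local time is the gain $l$ in the
  maximum.  By Fact \ref{fact:brownian}.\ref{item:exit} this has weight
  $(s/\sinh s) \, e^{-ls\coth s} dl$.  One cycle is now complete, which
  contributes $v$, and the path is at height $l$.
\item It descends from $l$ to $0$.  Again by L\'evy's theorem, its excursions
  above the running minimum form a Poisson process with intensity $l\,\Ito$.  By
  additivity this has weight $e^{-l\psi}$.
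\end{enumerate}
Integrating over $l$ gives
\[
\psi = s\coth s - \frac{v \, (s/\sinh s)^2}{s\coth s + \psi},
\quad \text{so that} \quad
\psi = s\coth(s) \sqrt{1 - v/\cosh^2 s}.
\]
Apply Fact \ref{fact:brownian}.\ref{item:palm} with $a=0$, and use additivity once
more:
\[
\int_0^\infty e^{-\lambda x} p_x(0) \, \bbE^x\big[v^{N_1(|W|)}\big] dx
= \int_0^\infty e^{-l\psi} dl
= \frac{\tanh s}{s} \sum_{m \geq 0} \binom{2m}{m} \frac{v^m}{(2\cosh s)^{2m}}.
\]
The coefficient of $v^m$ is the right side of (\ref{eqn:transform}) for
$\theta = 1$.  Invert the Laplace transform and rescale with
$x = \varepsilon^{-2}$.  For almost every $\varepsilon$ we obtain
\[
\bbP\big(N_\varepsilon(|B|) \geq m\big) = \bbP\big(A^1_{4\varepsilon^2} \geq m\big)
= \bbP\Big( \sum_{k \geq m} \frac{E_k}{2k^2} > \varepsilon^2 \Big),
\]
the second equality being (\ref{eqn:holding}).  The left side is monotone in
$\varepsilon$ and the right side is continuous, so they agree for every
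$\varepsilon$.  Since
$\{H_m > \varepsilon\} \subset \{N_\varepsilon \geq m\} \subset \{H_m \geq \varepsilon\}$,
the law of $H_m$ follows.
\end{proof}

\section{Rescaling the Ancestral Process}
\label{sec:rescale}

The walk of mesh $\varepsilon$ determines the walk of mesh $d\varepsilon$ for any
$d \in \bbN$.  By Theorem \ref{thm:bridge}, a lineage count at time $t$ can
therefore be turned into one at time $d^2t$ without knowing $t$.  We now extend
this to real mutation parameters, and show that for $\theta, \theta' \geq 1$ there
are no other such rules.

\subsection{Rescaling $\JJ(h)$}

We use Chebyshev polynomials, which \cite{kkrt} also employ to write laws of this
kind as random sums.  Factoring the $d$th Chebyshev polynomial gives
\[
2\cosh(ds) = (2\cosh s)^d \prod_{i=1}^{\lfloor d/2 \rfloor} (1 - 4\rho_i^2 y),
\quad y = (2\cosh s)^{-2}, \quad \rho_i = \cos\frac{(2i-1)\pi}{2d}.
\]
For $h>0$, let $\gamma_j(h)$ be the coefficient of $y^j$ in
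$\prod_i (1 - 4\rho_i^2 y)^{-h}$.  These coefficients are nonnegative.  Raising
the factorization to the power $-h$ and inverting Laplace transforms shows that,
for almost every $x$,
\begin{equation}
\label{eqn:chebyshev}
2^{-h} d^{-2} f(x/d^2 \,|\, h) = \sum_{j \geq 0} \gamma_j(h) \, 2^{-(dh+2j)} f(x \,|\, dh+2j).
\end{equation}
For $a \geq 0$ and $a + 2m > 0$, define
\begin{equation}
\label{eqn:kernel}
R(n,m) = \frac{b_m(a) \, \gamma_{n-dm}(a+2m)}{d \; b_n(da)} \quad \text{if } n \geq dm,
\qquad R(n,m) = 0 \quad \text{if } n < dm.
\end{equation}
When $a=0$, complete the definition by $R(n,0) = 1 - \sum_{m \geq 1} R(n,m)$.

\subsection{The classification}

Write $P^\theta_u$ for the transition matrix of $A^\theta$ and regard
$q^\theta(t)$ as a row vector.

\begin{theorem}
\label{thm:rescale}
Let $\theta, \theta' \geq 1$ and $c > 0$.  There is a stochastic matrix $R$ with
\begin{equation}
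\label{eqn:convert}
q^{\theta'}(t) \, R = q^\theta(ct) \quad \text{for all } t > 0
\end{equation}
if and only if $c = d^2$ and $\theta' - 1 = d(\theta-1)$ for some $d \in \bbN$.  In
that case $R$ is unique, it is given by (\ref{eqn:kernel}), and it intertwines the
two processes:
\[
P^{\theta'}_u R = R \, P^\theta_{cu} \quad \text{for all } u \geq 0.
\]
\end{theorem}

\begin{proof}
Let $a' = \theta'-1$.  Suppose first that $c = d^2$ and $a' = da$.  Take
$h = a+2m > 0$ in (\ref{eqn:chebyshev}), and put $n = dm+j$, so that
$dh+2j = a'+2n$.  Substitute (\ref{eqn:identity}) on both sides, with $t = 4/x$.
Since $p_{x/d^2}(a) = d \, p_x(a')$, the common factor $p_x(a')/x$ cancels and
leaves
\begin{equation}
\label{eqn:column}
q^\theta_m(d^2 t) = \sum_n q^{\theta'}_n(t) R(n,m) \quad \text{for almost every } t.
\end{equation}
If $a > 0$, sum (\ref{eqn:column}) over $m$.  Lemma \ref{lemma:complete} shows
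that every row of $R$ sums to one, so $R$ is stochastic.  In particular, the
finite sum $\sum_{m \geq 1} R(n,m)$ is at most one for $a>0$.  It is continuous at
$a = 0$, so $R$ is stochastic when $a=0$ as well, and the case $m=0$ of
(\ref{eqn:column}) then follows by subtraction.  By Scheff\'e's lemma,
$q^{\theta'}(t)$ is continuous in total variation.  Hence both sides of
(\ref{eqn:column}) are continuous, and (\ref{eqn:convert}) holds for every $t$.

Uniqueness follows from Lemma \ref{lemma:complete}, applied to each column.  So
does the intertwining, because for all $t>0$
\[
q^{\theta'}(t) \, P^{\theta'}_u R = q^{\theta'}(t+u) \, R = q^\theta(ct+cu)
= q^{\theta'}(t) \, R \, P^\theta_{cu}.
\]

Conversely, suppose that (\ref{eqn:convert}) holds for some stochastic $R$.  Let
$c'_{nj}$ be the coefficients of Fact \ref{fact:known}.\ref{item:tavare} for
$\theta'$.  For $j \geq 1$ and $n \leq j$, comparison with a trinomial coefficient
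gives
\[
|c'_{nj}| \leq (2j+a') \frac{(n+j+\lceil a' \rceil)!}{n! \, (j-n)! \, (n+\lceil a' \rceil)!}
\leq (2j+a') \, 3^{2j + \lceil a' \rceil}.
\]
Thus $\sum_n q^{\theta'}_n(t) R(n,1)$ may be rearranged into an absolutely
convergent series in the functions $e^{-j(j+a')t/2}$, $j \in \bbN_0$.  It equals
$q^\theta_1(ct)$, in which $e^{-ck(k+a)t/2}$ has a nonzero coefficient for every
$k \geq 1$.  By the uniqueness of Dirichlet series, there are $j_k \in \bbN_0$
with $j_k(j_k+a') = ck(k+a)$.  Completing the square,
\[
2j_k + a' = \sqrt{c(2k+a)^2 + a'^2 - ca^2} = \sqrt{c} \, (2k+a) + \delta_k,
\]
where $\delta_k \to 0$, and $\delta_k = 0$ only if $a'^2 = ca^2$.  The integers
$j_{k+1} - j_k$ converge to $\sqrt{c}$, so $d = \sqrt{c}$ is a positive integer.
Then $\delta_k = 2(j_k - dk) + a' - da$ lies in a fixed coset of $2\bbZ$ and tends
to zero, so it eventually vanishes.  Therefore $a' = da$.
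\end{proof}

\subsection{Recapitulation}

Among the ancestral processes with $\theta \geq 1$, only $A^1$ can be converted
into a strictly faster copy of itself, and the possible speeds are
$4, 9, 16, \ldots$.  For $d=2$, (\ref{eqn:kernel}) becomes
\[
R(n,m) = \frac{n! \; 2^{n-2m}}{m! \, m! \, (n-2m)!} \Big/ \binom{2n}{n},
\]
so the following rule turns a draw of $A^1_t$ into a draw of $A^1_{4t}$, whatever
$t$ may be.
\begin{enumerate}
\item Given $A^1_t = n$, lay out $2n$ objects in $n$ pairs.
\item Choose $n$ of the objects uniformly at random.
\item Return the number of pairs in which both objects were chosen.
\end{enumerate}
When $d=2$, the relation $\theta'-1 = 2(\theta-1)$ is familiar from the folding
$y \mapsto 4y(1-y)$ of a symmetric Wright--Fisher diffusion, that is, from the
quadratic transformation of Jacobi polynomials.  Theorem \ref{thm:rescale}
provides a rule for every $d$.

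\section{Comparing the Constructions}

Table \ref{tab:compare} lists the three ways in which the law of $A^\theta_t$ has
appeared.  Any property of one count now belongs to the others.  For instance,
\citet[Theorem 1.1, Corollary 3.4 and Proposition 3.7]{lv} show that a death
process of this kind is distributed, at each time, as a sum of independent
Bernoulli and Poisson variables.  The same is therefore true of the label $M$
given $X$, of the number of down steps, and of the number of peaks.

\begin{table}[h]
\centering
\small
\begin{tabular}{l | l l l}
Source of randomness & Count & $\theta$ & $t$ \\
\hline
Proposal $X$ for $\JJ(a,z)$ (\S\ref{sec:reject}) & half the excess shape & $a+1$, any real $a>0$ & $4/X$ \\
Bridge to $(\theta-1)\varepsilon$ (\S\ref{sec:bridge}) & down steps on $\varepsilon\bbZ$ & $0,1,2,\ldots$ & $4\varepsilon^2$ \\
Reflected bridge (\S\ref{sec:peaks}) & peaks of prominence $\geq \varepsilon$ & $1$ & $4\varepsilon^2$
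\end{tabular}
\caption{\label{tab:compare} Three counts distributed as $A^\theta_t$.}
\end{table}

Each row is an identity in law at one value of $t$.  We make no claim that the
counts obtained from one bridge at several values of $\varepsilon$ have the joint
law of the ancestral process.  The only statement above about its dynamics is the
intertwining in Theorem \ref{thm:rescale}.

\end{document}
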